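# Temporal Equilibrium Analysis in Branching Time: Undecidability and a Dichotomy for Nondeterministic Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational verification asks which temporal properties a multi-agent system has when its agents play a Nash equilibrium. For LTL goals and deterministic strategies, the problem is 2EXPTIME-complete and reduces to parity games. For CTL goals, where strategies are nondeterministic finite-state machines, a 2EXPTIME lower bound is known but, to our knowledge, no upper bound.

We show that the CTL problem is undecidable. This holds for two players with fixed goals, even though both observe every variable. The cause is that a nondeterministic strategy can make an internal choice before that choice appears in its output.

We then classify the sixteen fragments of CTL\* obtained by permitting or forbidding each of the four ways of nesting one path quantifier inside another. Without nesting, rational verification with nondeterministic strategies is 2EXPTIME-complete, and equilibria can be synthesised using parity games. If any one of the four nestings is permitted, the existence of an equilibrium is undecidable, already for four players with fixed goals. Finally, if strategies must display every choice immediately, the CTL problem is in 2EXPTIME.

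## 1. Introduction

Model checking establishes that a system meets a temporal specification, usually written in the linear-time logic LTL or the branching-time logic CTL. When the components of the system are agents with goals of their own, many of its behaviours will never occur, because some agent would prefer to act differently. *Rational verification* [2, 4] therefore treats the system as a game and checks the specification against its Nash equilibria.

The linear-time half of this theory is well understood. Gutierrez, Najib, Perelli and Wooldridge [1] reduce it to a collection of parity games, obtain an optimal 2EXPTIME procedure, and implement it in the tool EVE. For fixed goals, their procedure is polynomial in the number of states of the system. Lower complexities are known for restricted goals [24].

**Branching-time rational verification.** Many goals concern what remains *possible*. An agent may want always to be able to recover, $\mathbf{AG\,EF}\,p$, or may want a stable agreement to be reachable, $\mathbf{EF\,AG}\,p$. Such goals call for outcomes that branch. Gutierrez, Harrenstein and Wooldridge [2, 3] accordingly studied games with CTL goals and nondeterministic strategies, and the tool EAGLE [5] checks whether a given profile of such a game is an equilibrium. For the *existence* of an equilibrium, the account in [1] records only 2EXPTIME-hardness, and its procedure excludes both branching-time goals and nondeterministic strategies.

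We show that no procedure can cover them. Existence of equilibria is undecidable for two players with fixed CTL goals (Theorem 1). We also determine how far the parity-game approach extends in terms of quantifier nesting. It extends, still in 2EXPTIME, to Boolean combinations of formulae $\mathbf A\psi$ and $\mathbf E\psi$ with $\psi$ in LTL. Each of the four ways of nesting two path quantifiers makes the problem undecidable for four players (Theorem 2).

**Our approach.** The outcome of a profile is the product of the strategies. It therefore contains every pair of internal runs of two players that are compatible with the same public history. A nested formula can ask what each of these runs *would* output if it were questioned, while the play continues without the question being asked. In this way it compares two words, neither of which the other player has seen. We use such comparisons to verify the computation of a machine.

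The most delicate case is that of $\mathbf A$ nested in $\mathbf E$. There we encode a counter by the round in which an answer ceases to be possible, and we use the deviations of a losing player to measure that round.

For the positive result, we replace the punishment regions of [1] by certificates that are built together with the equilibrium.

**Context.** Our games are synchronous and non-cooperative, and all variables are visible to all players. A strategy is a finite machine with one initial state and a nondeterministic transition function, as in reactive modules games [2, 4]. Players observe one another's outputs but not one another's internal states. Section 8 treats the more restrictive model in which every nondeterministic choice is immediately visible.

**Structure of the paper.**

- Section 2 gives the definitions, and Section 3 states the problems and the main results.
- Section 4 proves undecidability for CTL.
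- Section 5 proves undecidability for each nesting pattern.
- Sections 6 and 7 characterise and compute equilibria when there is no nesting.
- Section 8 draws consequences for synthesis and verification.
- Section 9 discusses related work and open questions.

## 2. Preliminaries

**Games.** An *arena* has players $N=\{1,\dots,n\}$, who control disjoint finite sets of Boolean variables. We freely use finite-valued variables, coded in binary. Let $V_i$ be the set of valuations of the variables of player $i$, and let $V=\prod_i V_i$. The arena specifies a non-empty set $I_i\subseteq V_i$ of legal initial values and, for each $v\in V$, a non-empty set $U_i(v)\subseteq V_i$ of legal next values.

Arenas are presented in the Simple Reactive Modules Language (SRML) [1, 2], in which guarded commands list these values. Our upper bounds use only the fact that the sets can be tabulated in exponential time. Rounds are numbered from $0$. We write $v|_i$ for the part of $v$ that belongs to $i$, and $w_{<t}$ for $w_0\cdots w_{t-1}$.

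A *strategy* for $i$ is a tuple $\sigma_i=(Q_i,q_i^0,\delta_i,\tau_i)$, where $Q_i$ is a finite set of states, $q_i^0$ is the initial state, and
$$\delta_i:Q_i\times V\to 2^{Q_i}\setminus\{\emptyset\},\qquad \tau_i:Q_i\to V_i .$$
Outputs must be legal: $\tau_i(q_i^0)\in I_i$, and $\tau_i(q')\in U_i(v)$ whenever $q'\in\delta_i(q,v)$. When we describe a strategy, transitions that we do not mention may be completed in any legal way.

The *outcome* of a profile $\vec\sigma$ is the Kripke structure $K(\vec\sigma)$ with states $\prod_i Q_i$ and initial state $(q_i^0)_i$. A state $(q_i)_i$ is labelled $v=(\tau_i(q_i))_i$, and its set of successors is $\prod_i\delta_i(q_i,v)$. The *trace* of a path is its sequence of labels.

A *run* of $\sigma_i$ on a finite or infinite word $v_0v_1\cdots$ is a sequence $q_0q_1\cdots$ of the same length with $q_0=q_i^0$, $\tau_i(q_t)=v_t|_i$ and $q_{t+1}\in\delta_i(q_t,v_t)$. The following consequence of the definitions is used throughout.

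> **Product property.** The initial paths of $K(\vec\sigma)$ with trace $h$ are exactly the tuples of runs on $h$, one for each player. In particular, the run of one player may be replaced by any other of its runs on $h$.

**Temporal logic.** We use CTL\* with its standard semantics, and write $K\models\varphi$ if the state formula $\varphi$ holds at the initial state of $K$. Let $P\subseteq\{\mathbf{AA},\mathbf{AE},\mathbf{EA},\mathbf{EE}\}$. The fragment $\mathrm{CTL}^*[P]$ consists of the state formulae whose negation normal form has the following property: whenever a path quantifier $Q'$ occurs in the scope of a path quantifier $Q$, we have $QQ'\in P$.

The formulae of $\mathrm{CTL}^*[\emptyset]$ are called *flat*. Reading a proposition $p$ as $\mathbf Ap$, they are the Boolean combinations of formulae $\mathbf A\psi$ with $\psi$ in LTL.

**Nash equilibrium.** A *game* $\mathcal G$ is an arena together with a state formula $\gamma_i$, the goal, for each player $i$. Player $i$ *wins* under $\vec\sigma$ if $K(\vec\sigma)\models\gamma_i$, and *loses* otherwise. The profile is a *Nash equilibrium* if no loser $j$ has a strategy $\rho$ with $K(\vec\sigma_{-j},\rho)\models\gamma_j$. We write $\mathrm{NE}(\mathcal G)$ for the set of equilibria.

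**Automata.** We use the following standard results.

- An LTL formula $\psi$ has an equivalent nondeterministic Büchi automaton with $2^{O(|\psi|)}$ states [15]. A Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [16].
- A parity game of size $s$ with $d$ priorities can be solved in time $s^{O(d)}$. Its positions split into two winning regions, and each player has one memoryless strategy that wins from its whole region [17].
- An alternating parity tree automaton with $m$ states and $d$ priorities has an equivalent nondeterministic one with $2^{\mathrm{poly}(m,d)}$ states and $\mathrm{poly}(m,d)$ priorities [18]. A non-empty regular tree language contains a regular tree [19].

**Example.** Two players are silent in rounds 0 and 1, and each outputs a bit $x_i$ in round 2. An *early* strategy chooses its bit internally in round 1, and a *late* strategy chooses it in round 2. Both allow both values, so all four profiles have the same traces. Yet $\mathbf{EX\,AX}(x_1\neq x_2)$ holds only when both strategies are early. The formula compares two choices at a time when neither has been displayed.

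## 3. The Decision Problems

> *Given:* A game $\mathcal G$ and, for the last two problems, a state formula $\varphi$.
>
> **Non-Emptiness:** Is $\mathrm{NE}(\mathcal G)$ non-empty?
>
> **E-Nash:** Does $K(\vec\sigma)\models\varphi$ hold for some $\vec\sigma\in\mathrm{NE}(\mathcal G)$?
>
> **A-Nash:** Does $K(\vec\sigma)\models\varphi$ hold for every $\vec\sigma\in\mathrm{NE}(\mathcal G)$?

In the problems *for a logic*, the goals and $\varphi$ are taken from that logic. A-Nash for $\varphi$ is the complement of E-Nash for $\neg\varphi$, and Non-Emptiness is E-Nash for $\top$. It therefore suffices to prove lower bounds for Non-Emptiness and, for logics closed under negation, upper bounds for E-Nash.

**Theorem 1 (CTL goals).** *There are two CTL formulae $\gamma_1,\gamma_2$ such that it is undecidable, given a two-player arena, whether the game with these goals has a Nash equilibrium. Hence all three problems are undecidable for CTL.*

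**Theorem 2 (Dichotomy).** *Let $P\subseteq\{\mathbf{AA},\mathbf{AE},\mathbf{EA},\mathbf{EE}\}$.*

1. *If $P=\emptyset$, the three problems for $\mathrm{CTL}^*[P]$ are 2EXPTIME-complete. A witnessing equilibrium for E-Nash can be computed in doubly exponential time.*
2. *If $P\neq\emptyset$, the three problems for $\mathrm{CTL}^*[P]$ are undecidable, even for four players with fixed goals.*

Each reduction starts from a class of computations for which acceptance and rejection are recursively inseparable [21, 25]. We construct a game that has an equilibrium if the computation accepts, and none if it rejects. A decision procedure for Non-Emptiness would separate the two cases.

The equilibria and deviations that we construct are finite-state, and we never use finiteness of the strategies that we argue against. The undecidability results therefore also hold when infinite-state strategies are allowed.

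## 4. From Turing Machines to CTL Games

Fix a deterministic Turing machine $M$ whose accepted and rejected inputs are recursively inseparable. On a given input, write its configurations as $c_0,c_1,\ldots\in\Gamma^\omega$, where $\sqcup\in\Gamma$ is the blank. The usual encoding has the following properties.

- Each $c_n$ begins with the letter $\triangleright$, which occurs nowhere else in it.
- For a fixed function $f$ with $f(\sqcup,\sqcup,\sqcup)=\sqcup$, and all $k\ge1$,
$$c_{n+1}(k)=f\big(c_n(k-1),c_n(k),c_n(k+1)\big).$$
- $M$ rejects if and only if a special letter $\dagger$ occurs in some $c_n$.
- If $M$ accepts, there is a $T$ with $c_n=c_T$ for all $n\ge T$.

If $c_0$ is blank from position $\ell$ onwards, then $c_n$ is blank from position $\ell+n$ onwards.

We define the arena in two versions. The four-player version is needed in Section 5.

**Definition 1 (Query arena).** Players 1 and 2 are the *provers*. The variables are as follows.

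- Prover $i$ controls a bit $b_i$, which is chosen freely in round 0 and then stays constant.
- Prover $i$ controls an answer $\mathit{ans}_i\in\Gamma$, initially $\sqcup$. Its next value is free if currently $\mathit{sig}=\mathit{ask}$, and is $\sqcup$ otherwise.
- The signal $\mathit{sig}\in\{\mathit{idle},\mathit{ask}\}$ is initially $\mathit{idle}$ and afterwards free. It is controlled by player 1 in the two-player version and by player 3 in the four-player version.
- Player 1 controls a saturating round counter and a variable $\mathit{in}$. Both evolve deterministically, so that $\mathit{in}$ spells the word $\sqcup c_0$.
- In the four-player version, players 3 and 4 control *flags* $e_3$ and $e_4$. These are free in round 1 and false in every other round.

Let $\mathit{quiet}$ say that the signal is $\mathit{idle}$ and no flag is raised. Let $\mathit{probe}$ say that the signal is $\mathit{ask}$ and no flag is raised. Throughout the paper,
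$$\Diamond\psi\quad\text{abbreviates}\quad \mathit{quiet}\ \mathbf U\ \psi .$$

A profile fixes $b_1$ and $b_2$, and there is then exactly one legal infinite word $w$ all of whose letters are quiet. Let $w_t^?$ be $w_t$ with the signal changed to $\mathit{ask}$. It is the only probe that can follow $w_{t-1}$.

A run of prover $i$ on $w_{<t}w_t^?$, ending in state $q$, *can answer* $a$ if some state in $\delta_i(q,w_t^?)$ has $\mathit{ans}_i=a$. For a run on $w_0\cdots w_t$ ending in $q$, let $\Lambda_i^t(q)$ be the set of letters that its extensions to $w_0\cdots w_tw_{t+1}^?$ can answer. Put
$$\langle i,a\rangle=\mathit{quiet}\wedge\mathbf{EX}\big(\mathit{probe}\wedge\mathbf X\,\mathit{ans}_i=a\big).$$
Suppose that $\mathbf{EX}\,\mathit{probe}$ holds at position $t$ of a path that has been quiet so far, and that prover $i$ is then in state $q$. Then $\langle i,a\rangle$ holds there if and only if $a\in\Lambda_i^t(q)$.

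The first formula of the reduction lets each prover start a configuration in any round $m\ge1$:
$$\mathit{Rows}=\mathbf{EG}\Big(\mathit{quiet}\wedge\mathbf{EX}\,\mathit{probe}\wedge\bigwedge_{i=1,2}\mathbf{EX}\big(\mathit{quiet}\wedge\mathbf X(\mathit{probe}\wedge\mathbf X\,\mathit{ans}_i=\triangleright)\big)\Big).$$
The second formula, $\mathit{Err}$, is $\mathbf E$ applied to the disjunction of the following path formulae. The disjunction ranges over $\{i,j\}=\{1,2\}$ and all letters $a,b,c,d$ with $d\neq f(a,b,c)$.

- (F1) $\ \mathbf X\big(\langle i,\triangleright\rangle\wedge\Diamond(\langle i,a\rangle\wedge\mathit{in}\neq a)\big)$
- (F2) $\ \Diamond\Big(\langle i,\triangleright\rangle\wedge\mathbf X\langle j,\triangleright\rangle\wedge\Diamond\big(\langle i,a\rangle\wedge\mathbf X\langle i,b\rangle\wedge\mathbf{XX}(\langle i,c\rangle\wedge\langle j,d\rangle)\big)\Big)$
- (F3) $\ \Diamond\langle i,\dagger\rangle$

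They describe a wrong initial configuration, a wrong successor configuration, and rejection. For the two-player version we also use
$$\mathit{Free}=\mathbf{AG}\big(\mathbf{EX}\,\mathit{sig}=\mathit{idle}\wedge\mathbf{EX}\,\mathit{sig}=\mathit{ask}\big).$$

**Lemma 1.** *Suppose that $K(\vec\sigma)\models\mathit{Rows}\wedge\neg\mathit{Err}$ and, in the two-player version, that $K(\vec\sigma)\models\mathit{Free}$. Then $M$ does not reject.*

*Proof.* Every run of a prover on a prefix of $w$ extends to a run on $w$, and all the sets $\Lambda_i^t$ along it are non-empty. For a prover that does not control the signal, this holds because the arena leaves it only one legal output after a quiet round. For prover 1 in the two-player version, combine the run with a run of prover 2 and apply $\mathit{Free}$.

Let $H_i$ be the set of words $x\in\Gamma^\omega$ for which prover $i$ has a run $q_0q_1\cdots$ on $w$ with $x_t\in\Lambda_i^t(q_t)$ for all $t$. By $\mathit{Rows}$ and the previous paragraph, for every $m\ge1$ each $H_i$ contains a word with $\triangleright$ at position $m$.

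Take any $x\in H_1$ and $y\in H_2$, and combine their runs into a path. In the four-player version, use for players 3 and 4 their runs in the path that witnesses $\mathit{Rows}$. A probe is possible at every position of the resulting path: with two players this follows from $\mathit{Free}$, and with four it depends only on the states of players 3 and 4. Hence $\langle1,x_t\rangle$ and $\langle2,y_t\rangle$ hold at each position $t$. This path satisfies none of (F1)–(F3).

We show by induction on $n$ that every word in $H_1\cup H_2$ with $\triangleright$ at position $n+1$ spells $c_n$ from that position onwards. For $n=0$, this is the failure of (F1).

For the step, let $y\in H_j$ have $\triangleright$ at position $n+2$. Choose a word $x$ of the other prover with $\triangleright$ at position $n+1$. The failure of (F2) and the induction hypothesis give, for all $k\ge0$,
$$y_{n+3+k}=f\big(c_n(k),c_n(k+1),c_n(k+2)\big)=c_{n+1}(k+1),$$
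as required.

Thus every $c_n$ is a suffix of a word in $H_1$. Since (F3) fails, no $c_n$ contains $\dagger$. ∎

For the converse, let $G$ be a finite rooted directed graph without dead ends, whose vertices are labelled by letters. The *honest profile for $G$* is defined as follows. Each prover nondeterministically follows a path $g_0g_1\cdots$ from the root, and stores $g_{t-1}$ and $g_t$ in round $t\ge1$. If it reads a probe in round $t$, it answers the label of $g_{t-1}$. Independently of this, every legal value of the signal and of the flags is offered in every round.

In this profile, along any run of a prover on $w$, the set $\Lambda_i^t$ contains exactly the label of $g_t$.

**Lemma 2.** *If $M$ accepts, then some honest profile satisfies $\mathit{Rows}\wedge\neg\mathit{Err}\wedge\mathit{Free}$.*

*Proof.* Take a chain of blank vertices $u_0,\dots,u_T$, with root $u_0$ and a loop on $u_T$. From each $u_n$, add an edge to a lasso that spells $c_n$. The infinite paths of this graph spell exactly $\sqcup^\omega$ and the words $\sqcup^{n+1}c_n$ for $n\ge0$.

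The path on which both provers stay on the chain witnesses $\mathit{Rows}$, and $\mathit{Free}$ holds by construction. Along the initial quiet stretch of any path, the true formulae $\langle i,a\rangle$ spell a prefix of one of the above words. So none of (F1)–(F3) holds. ∎

*Proof of Theorem 1.* Use the two-player version and let $\chi=\mathit{Rows}\wedge\neg\mathit{Err}\wedge\mathit{Free}$. This formula does not depend on the input of $M$.

It is also equivalent to a CTL formula. Indeed, $\mathbf E$ distributes over disjunctions, and for state formulae $\alpha$ we have
$$\mathbf E(\alpha\wedge\psi)\equiv\alpha\wedge\mathbf E\psi,\qquad \mathbf{EX}\psi\equiv\mathbf{EX\,E}\psi,\qquad \mathbf E(\alpha\,\mathbf U\,\psi)\equiv\mathbf E(\alpha\,\mathbf U\,\mathbf E\psi).$$
These laws suffice once we unfold the inner $\Diamond$ of (F2) by one step and merge conjunctions of $\mathbf X$-formulae.

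Now put
$$\gamma_1=\chi\vee(b_1\leftrightarrow b_2),\qquad\gamma_2=\chi\vee\neg(b_1\leftrightarrow b_2).$$
If $\chi$ holds, both players win. If it fails, one player loses, and that player can win by changing its initial bit. So the equilibria are exactly the profiles whose outcome satisfies $\chi$. Lemmas 1 and 2 complete the proof. ∎

## 5. Nested Path Quantifiers

We prove Theorem 2(2), for which it suffices to treat the four singletons $P$. A fragment $\mathrm{CTL}^*[P]$ is in general not closed under negation, but a player who is forced to lose imposes the negation of its goal.

In a four-player query arena, given formulae $\chi,\xi_3,\xi_4$, put
$$\chi^+=\chi\wedge\mathbf{EX}e_3\wedge\mathbf{EX}e_4\wedge\mathbf{EX}\neg e_4,$$
$$\gamma_1=\chi^+\vee(b_1\leftrightarrow b_2),\qquad\gamma_2=\chi^+\vee\neg(b_1\leftrightarrow b_2),\qquad\gamma_j=\xi_j\wedge\mathbf{AX}\neg e_j\quad(j=3,4).$$
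If $\chi,\xi_3,\xi_4$ belong to $\mathrm{CTL}^*[P]$, so do these goals.

Every $\xi_4$ below inspects only branches that are quiet or a probe in round 1. Its truth is therefore unchanged when the branches that raise $e_4$ are deleted, provided that some branch remains. We assume this in the next lemma.

**Lemma 3 (Auditing).** *A profile $\vec\sigma$ is a Nash equilibrium if and only if*

1. *$K(\vec\sigma)\models\chi^+\wedge\neg\xi_4$, and*
2. *$K(\vec\sigma_{-3},\rho)\not\models\xi_3$ for every strategy $\rho$ of player 3 that never raises its flag.*

*Proof.* If $\chi^+$ fails, one of the provers loses and can win by changing its initial bit. So assume that $\chi^+$ holds. Then the provers win and players 3 and 4 lose. Condition 2 says that player 3 has no beneficial deviation.

A beneficial deviation of player 4 must keep its flag down, and player 4 has no other choice of output. The outcome of any such deviation is bisimilar to $K(\vec\sigma)$ with the branches that raise $e_4$ deleted. It therefore satisfies $\gamma_4$ exactly when $K(\vec\sigma)\models\xi_4$. ∎

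The proof uses only the bits $b_i$ and the flags, so the lemma also applies to the modified arenas below.

### 5.1 The patterns AA and EE

Both $\mathit{Rows}$ and $\mathit{Err}$ belong to $\mathrm{CTL}^*[\{\mathbf{EE}\}]$. Let $\xi_3=\bot$.

- For $\mathbf{EE}$, take $\chi=\mathit{Rows}$ and $\xi_4=\mathit{Err}$.
- For $\mathbf{AA}$, take $\chi=\neg\mathit{Err}$ and $\xi_4=\neg\mathit{Rows}$.

In both cases, Lemma 3 says that the equilibria are the profiles satisfying $\mathit{Rows}\wedge\neg\mathit{Err}$ and the conditions on flags in $\chi^+$. Honest profiles meet the latter conditions, so Lemmas 1 and 2 give undecidability.

### 5.2 The pattern AE

The formula $\mathit{Rows}$ is no longer available. We write configurations backwards, so that they end at $\triangleright$, and we let player 3 demand a configuration of any given length.

Put $m_0=\ell+1$ and
$$r_n=c_n(m_0+n)\,c_n(m_0+n-1)\cdots c_n(0).$$
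This word begins with two blanks and contains every non-blank letter of $c_n$. We modify the arena so that $\mathit{in}$ spells $r_0\sqcup^\omega$, and so that the signal has a third value $\mathit{stop}$, which is legal from round $m_0+1$ onwards. We also write $\mathit{stop}$ for the formula $\mathit{sig}=\mathit{stop}$.

Letters are now read by universal formulae:
$$[i,a]=\mathit{quiet}\wedge\mathbf{AX}(\mathit{probe}\to\mathbf X\,\mathit{ans}_i=a).$$
At the end of a quiet path, $[i,a]$ holds if $\Lambda_i^t=\{a\}$. The converse holds whenever a probe is possible there.

Let $\mathit{Err}'$ be $\mathbf E$ applied to the disjunction of all instances of the following, where $\{i,j\}=\{1,2\}$.

- (G0) $\ [i,a]\vee\mathbf X[i,a]$, for $a\neq\sqcup$
- (G1) $\ \Diamond\big([i,a]\wedge\mathit{in}\neq a\wedge\Diamond([i,\triangleright]\wedge\mathit{in}=\triangleright)\big)$
- (G2) $\ \Diamond\Big([i,a]\wedge\mathbf X[i,b]\wedge\mathbf{XX}\big([i,c]\wedge[j,d]\wedge\Diamond([i,\triangleright]\wedge\mathbf X[j,\triangleright])\big)\Big)$, for $d\neq f(c,b,a)$
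- (G3) $\ \Diamond[i,\dagger]$

Take $\xi_4=\bot$ and
$$\chi=\mathbf{EG}\,\mathit{quiet}\wedge\neg\mathit{Err}',\qquad
\xi_3=\mathbf E\Diamond\mathit{stop}\wedge\bigvee_{i=1,2}\neg\mathbf E\Big(\big(\textstyle\bigvee_a[i,a]\big)\ \mathbf U\ \big([i,\triangleright]\wedge\mathbf X\,\mathit{stop}\big)\Big).$$
These formulae belong to $\mathrm{CTL}^*[\{\mathbf{AE}\}]$ and do not depend on the input.

**Lemma 4.** *This game has an equilibrium if $M$ accepts, and has none if $M$ rejects.*

*Proof.* Suppose that $M$ accepts. Then $r_n=\sqcup^{n-T}r_T$ for $n\ge T$, so some finite graph spells exactly $\sqcup^\omega$ and the words $r_n\sqcup^\omega$. In its honest profile, a probe is always possible, and the formulae $[i,a]$ read these words faithfully. Hence $\chi^+$ holds.

Let player 3 deviate, and suppose that some path is quiet up to round $m$ and stops in round $m+1$. Then $m\ge m_0$. Replace the run of prover $i$ on this path by one that spells $r_{m-m_0}$. The new path satisfies the until formula in $\xi_3$. This works for both $i$, so $\xi_3$ fails. By Lemma 3 the profile is an equilibrium.

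Conversely, let $\vec\sigma$ be an equilibrium. Let $H_i'$ be the set of words $x_0\cdots x_m$, with $m\ge m_0$ and $x_m=\triangleright$, for which prover $i$ has a run $q_0\cdots q_m$ on $w_0\cdots w_m$ with $\Lambda_i^t(q_t)=\{x_t\}$ for all $t\le m$.

Fix $m\ge m_0$. Let player 3 deviate by keeping its flag down, offering $\mathit{idle}$ and $\mathit{ask}$ in rounds $1,\dots,m$, and offering $\mathit{stop}$ and $\mathit{ask}$ in round $m+1$. Player 4 can keep its flag down, by $\chi^+$. So $\mathbf E\Diamond\mathit{stop}$ holds, and a probe is possible at each of the positions $0,\dots,m$ of a quiet path. Since $\xi_3$ fails, each $H_i'$ contains a word $x_0\cdots x_m$.

Now return to $K(\vec\sigma)$. Given $x\in H_1'$ and $y\in H_2'$, extend their runs to runs on $w$. Combine these with the runs of players 3 and 4 from a witness of $\mathbf{EG}\,\mathit{quiet}$. The resulting path displays $x$ and $y$ through the formulae $[i,a]$, and it satisfies none of (G0)–(G3).

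We claim that every word of length $m_0+n+1$ in $H_1'\cup H_2'$ equals $r_n$. For $n=0$, this follows from (G1). For the step, put $m=m_0+n$ and let $y_0\cdots y_{m+1}$ belong to $H_j'$. By induction, the other prover has the word $x=r_n$. By (G2), for $2\le t\le m$,
$$y_t=f(x_t,x_{t-1},x_{t-2})=c_{n+1}(m+1-t).$$
Moreover $y_0=y_1=\sqcup$ by (G0), and $y_{m+1}=\triangleright$. So $y=r_{n+1}$.

Finally, (G3) shows that no $r_n$ contains $\dagger$. Hence $M$ does not reject. ∎

### 5.3 The pattern EA

Here we reduce from two-counter machines [21]. Such a machine is a finite graph with a start vertex, whose edges are labelled by operations. Each vertex has either one outgoing edge, labelled $\mathit{inc}_c$, $\mathit{nop}$ or $\mathit{rej}$, or two, labelled $\mathit{dec}_c$ and $\mathit{zero}_c$, where $c\in\{1,2\}$.

The counters start at zero. The *computation* is the unique infinite path from the start vertex that uses $\mathit{dec}_c$ only when counter $c$ is positive, and $\mathit{zero}_c$ only when it is zero. Edges labelled $\mathit{rej}$ are loops. The machine rejects if its computation reaches such a loop, and accepts if it reaches a $\mathit{nop}$ loop. We assume that the first two operations are $\mathit{nop}$.

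**The arena.** There are four *tokens*, namely $c^+$ and $c^-$ for $c=1,2$. We change the four-player query arena in three ways.

- The answers are $\sqcup$, the tokens $k$, and primed copies $k'$ of the tokens.
- Instead of $\mathit{in}$, player 1 holds an edge of the machine, and must follow some path from the start vertex. The label of its current edge is $\mathit{op}$.
- Each prover has a further bit $\mathit{off}_i$, initially false and afterwards free. Both $\mathit{quiet}$ and $\mathit{probe}$ now also require $\neg\mathit{off}_1\wedge\neg\mathit{off}_2$.

Given $b_1$ and $b_2$, a legal quiet word is determined by its sequence of operations $\mathit{op}_0\mathit{op}_1\cdots$.

Let $d_{c^+}(o)\in\{-1,0,1\}$ be the effect of operation $o$ on counter $c$, and let $d_{c^-}(o)=1-d_{c^+}(o)$. For a sequence of operations, put
$$p_k(t)=\sum_{2\le s<t}d_k(\mathit{op}_s).$$
Suppose that $t\ge2$ and that $\mathit{op}_0\cdots\mathit{op}_{t-1}$ is a prefix of the computation. Then $p_{c^+}(t)$ is the value of counter $c$, and $p_{c^-}(t)=t-2-p_{c^+}(t)$. In particular, every $p_k(t)$ lies in $[0,t-2]$.

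The intended encoding uses one distinguished path of the outcome. Once a prover has followed that path up to round $p_k(t)$, it can no longer answer $k$ to a probe in round $t$. The primed tokens encode $p_k(t+1)$ in the same way.

**The goals.** We use the abbreviations
$$\bigcirc\psi=\mathbf X(\mathit{quiet}\wedge\psi),\qquad \mathit{probe}_o=(\mathit{probe}\wedge\mathit{op}=o),$$
$$\mathit{on}_i=\mathit{quiet}\wedge\mathbf{AX}\neg\mathit{off}_i,\qquad \mathit{no}_j(k,o)=\mathit{quiet}\wedge\mathbf A\neg\Diamond(\mathit{probe}_o\wedge\mathbf X\,\mathit{ans}_j=k).$$
The distinguished path is provided by
$$\chi=\mathbf{EG}(\mathit{on}_1\wedge\mathit{on}_2\wedge\mathit{op}\neq\mathit{rej}).$$

The formula $\xi_3$ is $\mathbf E$ applied to the disjunction of all instances of the following, where $\{i,j\}=\{1,2\}$.

- (Dec) $\ \mathit{no}_1(c^+,\mathit{dec}_c)\wedge\Diamond\mathit{probe}_{\mathit{dec}_c}$
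- (Zero) $\ \Diamond\big(\mathit{no}_1(c^-,\mathit{zero}_c)\wedge\bigcirc\!\bigcirc\mathbf X\,\mathit{probe}_{\mathit{zero}_c}\big)$
- (Shift) $\ \Diamond\nu\wedge\Diamond(\mathit{probe}_o\wedge\mathbf X\,\mathit{ans}_i=k')$

In (Shift), with $d=d_k(o)$, the formula $\nu$ is $\mathit{no}_j(k,o)\wedge\bigcirc^{d}\mathit{on}_i$ if $d\ge0$, and $\mathit{on}_i\wedge\mathbf X\,\mathit{no}_j(k,o)$ if $d=-1$. So $\Diamond\nu$ says that $\mathit{no}_j(k,o)$ and $\mathit{on}_i$ hold at some positions $r$ and $r+d$, respectively, of the initial quiet stretch.

The formula $\xi_4$ is $\mathbf E$ applied to the disjunction of all instances of the following.

- (Mute) $\ \Diamond(\mathit{quiet}\wedge\mathbf{AX}\neg\mathit{probe})$
- (Init) $\ \bigcirc\mathbf X(\mathit{probe}\wedge\mathbf X\,\mathit{ans}_i=k)$
- (Copy) $\ \Diamond\Big(\mathit{quiet}\wedge\mathbf{AX}(\mathit{probe}_o\to\mathbf X\,\mathit{ans}_i\neq k')\wedge\bigcirc\big(\mathit{op}=o\wedge\mathbf X(\mathit{probe}\wedge\mathbf X\,\mathit{ans}_i=k)\big)\Big)$

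All three formulae belong to $\mathrm{CTL}^*[\{\mathbf{EA}\}]$ and do not depend on the machine.

**Lemma 5.** *If this game has an equilibrium, then the machine does not reject.*

*Proof.* Let $\vec\sigma$ be an equilibrium. Let $\pi$ be a path that witnesses $\chi$, with trace $w$ and operations $\mathit{op}_0\mathit{op}_1\cdots$. Define $w_t^?$ as before. For $0\le r<t$, write $B_i(a,t,r)$ for the statement:

> No run of prover $i$ on $w_{<t}w_t^?$ that agrees with $\pi$ in rounds $0,\dots,r$ can answer $a$.

This statement is preserved when $r$ increases.

For $t\ge2$, let $\rho_t$ be the deterministic strategy of player 3 that keeps its flag down and is always idle, except that it asks in round $t$ after the history $w_{<t}$. Put $K_t=K(\vec\sigma_{-3},\rho_t)$. By Lemma 3, $K_t\not\models\xi_3$ and $K(\vec\sigma)\not\models\xi_4$.

In $K_t$, the only history that ends in a valuation satisfying $\mathit{probe}_{\mathit{op}_t}$ is $w_{<t}w_t^?$. This history does occur, as the runs of players 1, 2 and 4 in $\pi$ show. We obtain:

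> $(*)$ If $B_j(k,t,r)$, then $\mathit{no}_j(k,\mathit{op}_t)$ holds at position $r$ of every path of $K_t$ whose trace begins with $w_0\cdots w_r$ and on which prover $j$ agrees with $\pi$ up to round $r$.

We prove the following by induction on $t\ge2$: the sequence $\mathit{op}_0\cdots\mathit{op}_{t-1}$ is a prefix of the computation, and $B_i(k,t,p_k(t))$ holds for both provers $i$ and all tokens $k$.

*Base case.* The first two operations are forced. Since (Mute) fails, player 3 can ask after every position of $\pi$. If $B_i(k,2,0)$ failed, the product property would therefore give a path of $K(\vec\sigma)$ satisfying (Init).

Now assume the claim for $t$, and let $o=\mathit{op}_t$.

*The operation $o$ is correct.* Consider a path of $K_t$ through $w_{<t}w_t^?$ on which both provers follow $\pi$ up to round $t$. If $o=\mathit{dec}_c$ and the counter is zero, then $B_1(c^+,t,0)$ holds, and by $(*)$ the path satisfies (Dec). If $o=\mathit{zero}_c$ and the counter is positive, then $0\le p_{c^-}(t)\le t-3$. Hence $B_1(c^-,t,t-3)$ holds, and by $(*)$ the path satisfies (Zero). Both cases are impossible. So $o$ continues the computation, and $p_k(t+1)\in[0,t-1]$ for every $k$.

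*The statement $B_i(k',t,p_k(t+1))$ holds.* Put $r=p_k(t)$ and $d=d_k(o)$, so that $p_k(t+1)=r+d$. Suppose that some run of prover $i$ on $w_{<t}w_t^?$ agrees with $\pi$ up to round $r+d$ and can answer $k'$. Combine it with the run of $\rho_t$, and with the runs in $\pi$ of the other prover $j$ and of player 4. This gives a path of $K_t$, which we continue with the answer $k'$.

By $(*)$, the formula $\mathit{no}_j(k,o)$ holds at position $r$ of this path. The formula $\mathit{on}_i$ depends only on the current valuation and the state of prover $i$. It holds along $\pi$, so it holds at position $r+d$ of this path. The path thus satisfies (Shift), which is impossible.

*The statement $B_i(k,t+1,p_k(t+1))$ holds.* Suppose that some run of prover $i$ on $w_{<t+1}w_{t+1}^?$ agrees with $\pi$ up to round $p_k(t+1)$ and can answer $k$. Combine it with the runs of the other players in $\pi$, letting player 3 ask in round $t+1$. This gives a path of $K(\vec\sigma)$, which we continue with the answer $k$.

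Consider position $t-1$ of this path. Every successor of it that satisfies $\mathit{probe}_o$ has valuation $w_t^?$. Since $p_k(t+1)\le t-1$, the statement $B_i(k',t,p_k(t+1))$ shows that the answer $k'$ cannot follow such a successor. The path thus satisfies (Copy), which is impossible.

This completes the induction. The operations along $\pi$ form the computation, and by $\chi$ they do not include $\mathit{rej}$. ∎

**Lemma 6.** *If the machine accepts, then this game has an equilibrium.*

*Proof.* Players 3 and 4 offer every legal value in every round. Player 1 outputs the computation, from which the numbers $p_k(t)$ are now computed.

While the play is quiet, each prover holds a pair $(t,s)$, where $t$ is the round and $0\le s\le t$. It behaves as follows.

- From $(t,t)$ it may move to $(t+1,t+1)$ or to $(t+1,t)$, with $\mathit{off}_i$ false in both cases.
- From $(t,s)$ with $s<t$ it moves to $(t+1,s)$, with either value of $\mathit{off}_i$.
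- On reading a probe in $(t,s)$, it may answer $\sqcup$, any $k$ with $s<p_k(t)$, and any $k'$ with $s<p_k(t+1)$.

Suppose that only $\mathit{nop}$ occurs from round $T\ge2$ onwards. From then on, $p_{c^+}(t)$ and $t-p_{c^-}(t)$ are constant and at most $T$. The behaviour of a prover therefore depends only on the values of $t$, $s$ and $t-s$ capped at $T+3$, so the strategies are finite-state.

Along a quiet path, the component $s$ never decreases, and the prover always has the option of keeping it unchanged. Also, $\mathit{on}_i$ holds exactly when $s=t$. The path on which both provers keep $s=t$ witnesses $\chi$, so $\chi^+$ holds.

We check that $\xi_4$ fails. (Mute) fails by construction, and (Init) fails because $p_k(2)=0$. For (Copy), suppose that its $\mathbf{AX}$ conjunct holds in round $t-1$, with $o=\mathit{op}_t$ and prover $i$ in $(t-1,s)$. The prover can keep $s$ and be probed in round $t$, so $s\ge p_k(t+1)$. It therefore cannot answer $k$ to a probe in round $t+1$.

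Finally, let player 3 use any strategy. Consider a path whose first non-quiet position is $t$ and satisfies $\mathit{probe}_o$, so that $o=\mathit{op}_t$. We claim:

> $(**)$ If $\mathit{no}_j(k,o)$ holds at a position $r<t$ of this path, then $r\ge p_k(t)$.

Indeed, let prover $j$ be in $(r,s)$ at that position. By the product property, we may replace the rest of its run up to round $t$ by the one that keeps $s$. That run cannot answer $k$, so $p_k(t)\le s\le r$.

If $o=\mathit{dec}_c$, then $p_{c^+}(t)\ge1$, so $(**)$ excludes (Dec). If $o=\mathit{zero}_c$, then $p_{c^-}(t)=t-2$, so $(**)$ excludes (Zero).

For (Shift), no primed token is answered to a probe in a round $t<2$. If $t\ge2$, then $\mathit{on}_i$ at position $r+d$ implies that prover $i$ is in round $t$ in a pair $(t,s)$ with
$$s\ \ge\ r+d\ \ge\ p_k(t)+d\ =\ p_k(t+1).$$
So it cannot answer $k'$. Hence $\xi_3$ fails, and by Lemma 3 the profile is an equilibrium. ∎

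This completes the proof of Theorem 2(2).

## 6. Characterising Nash Equilibria for Flat Goals

The truth of a flat formula depends only on the set of traces of the outcome. This allows us to dispense with internal states.

**Definition 2 (Permissions).** A *permission function* for $i$ is a map $R_i:V^*\to2^{V_i}\setminus\{\emptyset\}$ such that $R_i(\varepsilon)$ is a singleton subset of $I_i$ and $R_i(hv)\subseteq U_i(v)$. It is *regular* if a finite automaton computes it. A word $w$ *respects* $R_i$ if $w_t|_i\in R_i(w_{<t})$ for all $t$.

**Lemma 7.** *For every strategy $\sigma_i$ there is a regular permission function $R_i$ such that $\sigma_i$ has a run on an infinite word if and only if that word respects $R_i$. Conversely, every regular permission function has such a strategy.*

*Proof.* Let $R_i(\varepsilon)=\{\tau_i(q_i^0)\}$. For non-empty $h$, let $R_i(h)$ be the set of outputs that can follow a run on $h$, or a default legal set if there is no such run. The subset construction shows that $R_i$ is regular. A word respects $R_i$ if and only if each of its prefixes has a run, and by König's lemma this holds if and only if the word itself has a run.

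Conversely, run the automaton for $R_i$ and choose any permitted output. ∎

We may therefore identify strategies with regular permission functions. We write $R_{-j}(h)$ for $\prod_{i\neq j}R_i(h)$.

Write each goal $\gamma_j$ as a disjunction of at most exponentially many *clauses*
$$\mathbf A\psi\wedge\mathbf E\theta_1\wedge\dots\wedge\mathbf E\theta_m\qquad(m\ge1),$$
each of size linear in $|\gamma_j|$.

A *threat* is a tuple $(j,a,\psi,\theta)$ with $a\in I_j$. It is *feasible* against $R_{-j}$ if player $j$ has a strategy with initial output $a$ whose outcome against $R_{-j}$ satisfies $\mathbf A\psi\wedge\mathbf E\theta$.

**Lemma 8.** *Player $j$ can satisfy the above clause with initial output $a$ if and only if all the threats $(j,a,\psi,\theta_l)$, for $1\le l\le m$, are feasible.*

*Proof.* One direction is immediate. For the other, take the disjoint union of $m$ strategies that carry out the threats. Add a new initial state with output $a$, whose successors are those of all $m$ old initial states. The set of traces of the new outcome is the union of the $m$ old sets. ∎

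In [1], a punishment starts once a deviation has left the equilibrium path. Here a player may gain merely by *removing* options, without ever leaving the equilibrium traces. Where a threat can be answered therefore depends on the profile itself, and we record this in a certificate.

**Definition 3 (Certificates).** Fix $R_{-j}$ and a threat $(j,a,\psi,\theta)$. A word is *consistent* if it is legal, respects $R_i$ for all $i\neq j$, and starts with the value $a$ for player $j$.

A *certificate* assigns to each history $h$ a set $Y(h)\subseteq V_j$ of *punishable moves*, and a reply $z(h,x)\in R_{-j}(h)$ to each $x\in V_j$. Every consistent infinite word $w$ must satisfy two conditions.

- (C1) If there is a $t$ such that $w_t|_j\in Y(w_{<t})$ and $w_s|_{-j}=z(w_{<s},w_s|_j)$ for all $s\ge t$, then $w\not\models\psi$.
- (C2) If $w\models\psi\wedge\theta$, then $w_t|_j\in Y(w_{<t})$ for some $t$.

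**Lemma 9.** *If $R_{-j}$ is regular, then a threat is infeasible if and only if it has a certificate.*

*Proof.* Suppose that there is a certificate and that some strategy carries out the threat. Its outcome has a trace $w\models\psi\wedge\theta$. By (C2), player $j$ makes a punishable move in some round $t$ of $w$. From that round onwards, let the other players choose the replies $z$, while $j$ continues with any moves its strategy permits. This produces a trace of the outcome, and by (C1) it violates $\psi$. This is a contradiction.

Conversely, suppose that the threat is infeasible. Consider the turn-based game in which, after history $h$, player $j$ chooses a legal $x\in V_j$ and an opponent then chooses an element of $R_{-j}(h)$. Player $j$ wins if the resulting word satisfies $\psi$. This becomes a finite parity game when positions record the last valuation, the states of the automata for $R_{-j}$, and the state of a deterministic parity automaton for $\psi$.

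Let $Y(h)$ be the set of legal moves that lead from $h$ into the opponent's winning region. Let $z$ be a memoryless strategy of the opponent that wins from that whole region. Then (C1) holds.

Suppose that (C2) fails. The consistent words that violate it form an $\omega$-regular set, which then contains an ultimately periodic word $w$. Let player $j$ follow $w$ for as long as the play does. If the other players first depart from $w$ in round $t$, the position reached is winning for $j$, because $w_t|_j\notin Y(w_{<t})$. Let $j$ then switch to a memoryless winning strategy.

This is a finite-state strategy with initial output $a$. Its outcome contains $w$, and all traces of that outcome satisfy $\psi$. So the threat is feasible, which is a contradiction. ∎

Lemmas 7–9 immediately give the characterisation.

**Theorem 3 (Nash equilibrium characterisation).** *In a game with flat goals, a profile of regular permission functions is a Nash equilibrium if and only if the following holds. For every loser $j$, every $a\in I_j$ and every clause $\mathbf A\psi\wedge\bigwedge_l\mathbf E\theta_l$ of $\gamma_j$, at least one of the threats $(j,a,\psi,\theta_l)$ has a certificate.*

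## 7. Computing Nash Equilibria

Let $\Psi$ be a set of LTL formulae, of linear total size, such that the goals and $\varphi$ are Boolean combinations of the formulae $\mathbf A\psi$ with $\psi\in\Psi$. A set $S\subseteq\Psi$, read as the set of those $\psi$ for which $\mathbf A\psi$ holds, determines the truth of $\varphi$ and the set of losers. A *selection* $\Theta$ for $S$ chooses one threat for each loser, initial value and clause, as in Theorem 3.

Given $S$ and $\Theta$, we define a game $\mathcal H(S,\Theta)$ between Builder and Challenger. In each round, with current history $h\in V^*$, Builder announces:

- legal permissions $R_i(h)$ for all players;
- a direction $d_\psi(h)\in\prod_iR_i(h)$ for each $\psi\in\Psi\setminus S$;
- the values $Y(h)$ and $z(h,\cdot)$ of a certificate for each threat in $\Theta$.

Challenger then appends an arbitrary $v\in V$ to the history. Challenger wins if the resulting word $w$ does one of the following:

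1. it respects all the $R_i$ and violates some $\psi\in S$;
2. for some $\psi\in\Psi\setminus S$, it follows $d_\psi$ in every round and satisfies $\psi$;
3. for some threat in $\Theta$, it is consistent and violates (C1) or (C2).

> **Algorithm 1: E-Nash for flat goals**
>
> *Input:* A game with flat goals and a flat formula $\varphi$.
>
> 1. For each $S\subseteq\Psi$ that makes $\varphi$ true, and each selection $\Theta$ for $S$:
>    - build $\mathcal H(S,\Theta)$ as a parity game and solve it;
>    - if Builder wins, return "Yes" and the permissions announced by a memoryless winning strategy.
> 2. Return "No".

*Proof of Theorem 2(1).*

**Complexity.** Each alternative in Challenger's winning condition is recognised by a Büchi automaton with exponentially many states. Such an automaton needs only an automaton for an LTL formula, the last valuation, and one bit for guessing the round $t$ in (C1). There are exponentially many alternatives, so their union also has exponentially many states.

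Determinisation gives a parity automaton with doubly exponentially many states and exponentially many priorities. An announcement of Builder takes exponentially many bits, so there are doubly exponentially many announcements. Hence $\mathcal H(S,\Theta)$ is a parity game of doubly exponential size with exponentially many priorities, and it can be solved in doubly exponential time. There are at most doubly exponentially many pairs $(S,\Theta)$.

**Correctness.** Suppose that an equilibrium satisfies $\varphi$. Let $S$ be the set determined by its outcome, and take $\Theta$ and the certificates from Theorem 3. For $\psi\notin S$, let $d_\psi$ follow a trace of the outcome that violates $\psi$. These data form a winning strategy for Builder.

Conversely, a memoryless winning strategy in the finite parity game defines regular permission functions. Since alternatives 1 and 2 never occur, the outcome satisfies $\mathbf A\psi$ exactly for $\psi\in S$. Since alternative 3 never occurs, every threat in $\Theta$ has a certificate. By Theorem 3, the profile is an equilibrium, and it satisfies $\varphi$.

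**Hardness.** We reduce from LTL realisability, which is 2EXPTIME-hard [20]. Valuations can be transmitted one bit at a time, with a deterministic counter marking the frames, so the SRML description has polynomial size.

Given a specification $\psi$, let player 1 be the system and player 2 the environment. Their variables have fixed values in round 0, except for freely chosen bits $b_1$ and $b_2$. Put
$$\gamma_1=(b_1\leftrightarrow b_2)\wedge\mathbf{AX}\psi,\qquad\gamma_2=\neg\gamma_1 .$$
If $\psi$ is realisable, player 1 can win against any strategy by matching $b_2$ and realising $\psi$, and player 2 can win against any strategy by choosing $b_2\neq b_1$. So there is no equilibrium.

If $\psi$ is not realisable, let player 2 offer every value in every round after the first. No strategy of player 1 then achieves $\mathbf{AX}\psi$, since resolving its choices deterministically would realise $\psi$. Any such profile is an equilibrium. ∎

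## 8. Synthesis and Verification

For flat goals, Algorithm 1 solves the synthesis problem as well. For CTL goals, the proof of Theorem 1 yields the following.

**Corollary 1.** *There is a fixed CTL formula $\chi$ such that it is undecidable whether a given two-player arena has a profile whose outcome satisfies $\chi$. Moreover, for the goals of Theorem 1, no computable function of the arena bounds the size of a smallest equilibrium.*

*Proof.* The first statement follows from Lemmas 1 and 2. For the second, the equilibria are exactly the profiles that satisfy $\chi$, and this property can be model checked. A computable bound would therefore decide Non-Emptiness. ∎

The first statement does not mention equilibria. Taking all goals to be $\top$ and $\varphi=\chi$, it makes the analogue of E-Nash undecidable for every solution concept that admits all profiles when all players are indifferent.

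Restricting the goals to ACTL, the universal fragment of CTL, does not help either.

**Corollary 2.** *E-Nash is undecidable for four players with fixed ACTL goals and the property $\varphi=\mathbf{EX}e_3\wedge\mathbf{EX}e_4\wedge\mathbf{EX}\neg e_4$.*

*Proof.* In the game for $\mathbf{AA}$ in Section 5.1, replace $\chi^+$ by $\chi$. The goals are then in ACTL, by the rewriting in the proof of Theorem 1. By the proof of Lemma 3, the equilibria of the new game that satisfy $\varphi$ are exactly the equilibria of the original game. ∎

Finally, we show that internal choices are responsible for Theorem 1. Call a strategy *transparent* if distinct states in each set $\delta_i(q,v)$ have distinct outputs. The next result uses standard tree-automata methods, in the style of [11].

**Proposition 1.** *If all strategies, including deviations, must be transparent, then the three problems for CTL are in 2EXPTIME.*

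*Proof.* A transparent strategy has at most one run on each word. The outcome of a transparent profile therefore unfolds to the tree of histories that respect its permission functions. Every regular permission function is realised by a transparent strategy.

Represent a profile $R$ by the $V$-branching tree whose node $h$ carries the last valuation of $h$ and the sets $R_i(h)$. Legality of $R$, and the truth of a CTL formula in its outcome, are recognised by alternating parity automata with linearly many states [22].

For each player $j$, take the automaton on pairs $(R,R_j')$ which says that $R_j'$ is legal and achieves $\gamma_j$ against $R_{-j}$. Remove alternation, project away $R_j'$, and dualise. The result has exponentially many states and says that $j$ cannot achieve its goal. Taking unions and intersections gives an alternating automaton $\mathcal A$, with exponentially many states, for the equilibria that satisfy $\varphi$. Its transition table has at most doubly exponential size.

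Non-emptiness of $\mathcal A$ is decided by the usual game. One player chooses a label and a set of triples (state, direction, state) that satisfies the transitions of the currently active states, and the other chooses a direction. The first player wins if all resulting sequences of states satisfy the parity condition. There are doubly exponentially many moves. After determinising the winning condition, we obtain a parity game of doubly exponential size with exponentially many priorities.

It remains to pass to finite-state strategies. If $\mathcal A$ accepts a tree, it accepts a regular one. Against a regular $R$, the beneficial deviations of a player form a regular tree language, which contains a regular tree if it is non-empty. So $\mathcal A$ is non-empty exactly when a finite-state transparent equilibrium satisfies $\varphi$. ∎

## 9. Concluding Remarks and Related Work

With nondeterministic strategies, rational verification is undecidable for CTL. Among the fragments $\mathrm{CTL}^*[P]$, it is decidable exactly for the flat one, where its complexity is the same as for LTL. We now relate these results to earlier work.

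**Equilibrium analysis in multi-agent systems.** The decision problems, and games with CTL goals, come from [2, 3, 4]. Separating winners from losers and reducing to parity games follows [1]. The additional ingredients here are the decomposition of a deviation into threats and the certificates, which cover deviations that only remove behaviour.

Using matching pennies to force a property in equilibrium is a standard device [12, 13]. Using players whose deviations audit a counter machine goes back at least to Ummels and Wojtczak [14], who store counters in probabilities. Our games have neither probabilities nor numerical payoffs.

**Imperfect information.** Making two processes produce configurations of a machine with a relative delay is the idea of Peterson and Reif [7] and Pnueli and Rosner [6]. Sections 4 and 5.2 adapt it. In their setting, and in the undecidability result for reactive modules games in [8], players have incomparable views of the play. Finkbeiner and Schewe [9] identify such information forks as the obstacle to distributed synthesis with deterministic processes.

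Our arenas hide nothing. The goals themselves oblige the players to create private information, and nested quantifiers inspect it without disclosing it. Comparing several paths is also what makes satisfiability undecidable for the logic of hyperproperties in [23]. In our setting the logic is ordinary CTL, and the product of strategies supplies the pairs of paths.

Storing a counter together with its complement, as in Section 5.3, is familiar from complementary places in Petri nets.

**Automata and logic.** Kupferman, Madhusudan, Thiagarajan and Vardi [11] solve branching-time control and synthesis against reactive environments. Berthon, Maubert, Murano, Rubin and Vardi [10] prove decidability for hierarchical instances of a Strategy Logic whose nondeterministic strategies map histories to sets of actions. Under perfect information these correspond to our transparent strategies, so the decidability part of Proposition 1 is to be expected from their work. Theorem 1 shows that it does not extend to machines with internal choices.

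**The role of bisimilarity.** Invariance under bisimilarity is a central concern of [1]. Our lower bounds do not come from its failure, since replacing a strategy by a bisimilar machine leaves the outcome unchanged up to bisimilarity. What fails is invariance under the subset construction of Lemma 7, which preserves traces but not the round in which a choice is made.

**Future work.** Theorem 1 uses two players, whereas Theorem 2(2) uses four. We leave open the status of the individual nesting patterns with two or three players. It would also be useful to know whether particular goal shapes, such as an LTL requirement conjoined with $\mathbf{AG\,EF}\,p$, remain decidable.
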